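\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\hdist}{\widehat{\mathbf{d}}}
\newcommand{\ddim}{\mathrm{ddim}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\hcost}{\widehat{\mathrm{cost}}}
\newcommand{\ocost}{\mathrm{ocost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\decom}{\mathcal{H}}

\title{A Short Proof of the Near Linear Time Approximation Schemes\\
for Clustering of Partially Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
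Consider a metric space consisting of a set $X$ of $n$ clients and a set $Y$
of $m$ candidate centers. Driemel, H\"ockendorff, Psarros, Sohler, and Yue
\cite{DHPSY26} proved that if one of the two sets has doubling dimension
$\ddim$, then $k$-median and facility location can be
$(1+\eps)$-approximated in time $2^{2^t}\tilde O(n+m)$, where
$t=O(\ddim\log\frac{\ddim}{\eps})$. Their proof analyzes four algorithms, one
for each problem and each choice of the low-dimensional set.

We obtain the same guarantee from a single algorithm with a short analysis.
A client pays one unit for every radius at which it sees no open center, and
at each radius it looks only inside one cluster of a random decomposition.
This cost can be minimized from the leaves upwards, without portal-respecting
paths and without guessing distances to the outside of a cluster. The proof
also needs no relocation of clients, no constant factor approximation
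algorithm, and no reduction of the aspect ratio. Its only outside tools are a
spanner and approximate nearest neighbor search in doubling metrics.
\end{abstract}

\section{Introduction}

The $k$-median and facility location problems ask for a set of centers, chosen
from a set $Y$ of candidates, that is close to a set $X$ of clients. The first
problem limits the number of centers, and the second charges for each of them.
In general metrics both are hard to approximate beyond a constant
\cite{GK99,JMS02}. When $X\cup Y$ has bounded doubling dimension, Cohen-Addad,
Feldmann, and Saulpic \cite{CFS21} gave approximation schemes that run in near
linear time.

Driemel, H\"ockendorff, Psarros, Sohler, and Yue \cite{DHPSY26} showed that a
bound on the dimension of just one of $X$ and $Y$ is enough. They extend the
framework of \cite{CFS21} in two different ways. For low-dimensional centers,
they represent each client by a set of proxies. For low-dimensional clients,
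they attach the centers to a decomposition of $X$ and solve set cover
instances inside the dynamic program. Each extension is then carried out for
each of the two problems.

This paper gives one short proof for all four cases. It uses no statement from
\cite{DHPSY26} or \cite{CFS21}. It does use several of their ideas, which we
identify in Section~\ref{sec:overview}.

\subsection{Problem Definitions}

We treat a problem that contains both objectives. The input is a metric space
$(X\cup Y,\dist)$ with $|X|=n$ and $|Y|=m$, an opening cost $\ocost(y)\ge 0$
for each $y\in Y$, and an integer $k\ge 1$. We write $N=n+m$ and
$\ocost(F)=\sum_{y\in F}\ocost(y)$. An \emph{assignment} is a map
$s\colon X\to Y$ with $|s(X)|\le k$, and its cost is
\[
  \cost(s):=\sum_{x\in X}\dist(x,s(x))+\ocost(s(X)).
\]
Let $\opt$ be the least cost of an assignment. Equivalently, $\opt$ is the
minimum of $\sum_{x}\dist(x,F)+\ocost(F)$ over nonempty $F\subseteq Y$ with
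$|F|\le k$, where $\dist(x,F)=\min_{y\in F}\dist(x,y)$. Zero opening costs
give \emph{$k$-median}, and $k=m$ gives \emph{facility location}. Distance
queries, arithmetic operations, and drawing a random number take unit time.
The notation $\tilde O(\cdot)$ hides a power of $\log N$ whose exponent is an
absolute constant.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,\frac12)$ and $\ddim\ge1$. Given an instance together with a
set $Z\in\{X,Y\}$ of doubling dimension at most $\ddim$, a randomized
algorithm finds, with probability at least $4/5$, an assignment of cost at
most $(1+\eps)\,\opt$. It runs in time $2^{2^t}\cdot\tilde O(n+m)$, where
\[
  t\in O\Big(\ddim\log\frac{\ddim}{\eps}\Big).
\]
\end{theorem}

For $k$-median and facility location, the cases $Z=Y$ and $Z=X$ are the main
results of \cite{DHPSY26} (Theorems~1.3 and~1.4 there). Our statement is
slightly more general, since it allows opening costs and a bound on the number
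of centers at the same time. The application to the discrete Fr\'echet
distance in \cite{DHPSY26} uses the case $Z=Y$ as a black box, and we do not
revisit it.

\subsection{Technical Overview}\label{sec:overview}

The algorithm improves a current assignment $s$ in rounds. A round draws a
random hierarchical decomposition of $Y$, defines a surrogate cost from it,
and nearly minimizes this cost.

\paragraph{Paying radius by radius.}
The dynamic programs of \cite{CFS21,DHPSY26} charge the whole connection cost
of a client in one cluster. They must therefore guess the distances from that
cluster to the centers outside it, and verify the guesses along paths through
portals. We start instead from the identity
\[
  \lceil\dist(x,F)\rceil=\big|\{r\in\mathbb Z_{\ge0}:
  \text{no point of $F$ is within distance $r$ of $x$}\}\big|,
\]
which underlies the radius formulation of location problems
\cite{CNW80,GLM11}. We evaluate the term for $r$ in the cluster of $s(x)$ at a
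scale somewhat larger than $r$, and ignore all centers outside this cluster.
This can only increase the cost, and nothing has to be guessed. Placing a
client in the decomposition at its current center is an idea of
\cite{DHPSY26}. We do so in both cases, and never move a client.

\paragraph{One argument for both cases.}
Like the proxy sets of \cite{DHPSY26}, we measure $\dist(x,y)$ through an
intermediate net point. Whichever set is low-dimensional, one of $x$ and $y$
belongs to it. A net of $Z$ thus has a point next to one end of the
connection, and the detour through this point is small. Consequently, a set of
centers in a cluster is described by its rounded distances to a bounded number
of net points. The number of children of a cluster plays no role, so
high-dimensional centers need no special treatment.

\paragraph{A good solution.}
As in \cite{CFS21}, the analysis adds the badly cut centers of $s$ to an
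optimal solution. A client that is badly cut from its optimal center then
finds another center by way of $s(x)$, and pays a constant factor with
probability $O(\eps)$. This accounting appears in \cite{CKSS26}. To stay within
$k$ centers, we fix a matching between the two solutions in advance, similar
to the pairing of Jain and Vazirani \cite{JV01}, and let each added center
evict its partner.

\paragraph{Iteration.}
One round returns an assignment of expected cost $\opt+O(\eps)\cost(s)$. Such
a bound is iterated in \cite{CFS21,DHPSY26} for facility location. We iterate
it $O(\log(N/\eps))$ times, so an $O(N^2)$-approximation suffices as a start.
Within a round, only radii between roughly $\eps\,\cost(s)/N$ and $\cost(s)$
matter. Hence there are $O(\log N)$ levels, whatever the aspect ratio.

\subsection{Further Related Work}

Euclidean approximation schemes for $k$-median go back to Arora, Raghavan, and
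Rao \cite{ARR98} and to Kolliopoulos and Rao \cite{KR07}. For doubling
metrics, Talwar \cite{Tal04} gave a quasi-polynomial scheme, and Friggstad,
Rezapour, and Salavatipour \cite{FRS19} gave a polynomial one by local search.
Cohen-Addad, Karthik, Saulpic, and Schwiegelshohn \cite{CKSS26} refined the
portal analysis of \cite{CFS21}. They obtain a nearly optimal dependence on
$\eps$ in Euclidean space, which we do not attempt. Bottom-up dynamic programs
for $k$-median are familiar from tree embeddings, where the embedding loses a
logarithmic factor; see for example \cite{CEL22}.

In the partially doubling setting, Huang, Jiang, Krauthgamer, and Yue
\cite{HJKY25} treated facility location for doubling subsets of Euclidean
space. For capacitated clustering, Cheng, Mo, and Ding \cite{CMD26} compress
the high-dimensional set so that the whole instance becomes doubling. This
adds one exponential to the dependence of their running time on the dimension.

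\section{Preliminaries}\label{sec:prelim}

It is enough to reach the ratio $1+O(\eps)$ for $\eps$ below a small absolute
constant. In particular, we assume $\eps\le1/9$. All constants hidden in
$O(\cdot)$ are absolute. We fix
\[
  \beta:=\lceil\ddim/\eps^2\rceil,\qquad
  L:=\lceil\log_\beta N\rceil,\qquad
  M:=\beta^{L+2},
\]
so that $N\beta^2\le M\le N\beta^3$. The target running time is
$2^{\beta^{O(\ddim)}}\tilde O(N)$.

\begin{definition}[Doubling dimension and nets \cite{GKL03}]
The space $(Z,\dist)$ has \emph{doubling dimension} at most $\ddim$ if each of
its balls is contained in a union of at most $2^{\ddim}$ balls of half the
radius. A set $U\subseteq Z$ is an \emph{$r$-net} of $Z$ if its points are
more than $r$ apart and $\dist(z,U)\le r$ for all $z\in Z$.
\end{definition}

Halving the radius $\lceil\log_2(2R/r)\rceil$ times gives the \emph{packing
bound}: for $R\ge r$, a subset of an $r$-net with diameter at most $R$ has at
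most $(4R/r)^{\ddim}$ points.

\subsection{Nets in Partially Doubling Metrics}

The following is the only result that we use without proof.

\begin{lemma}[{Har-Peled and Mendel \cite[Sections 4 and 5]{HM06}}]\label{lem:hm}
For a set $Z$ of at most $N$ points with doubling dimension at most $\ddim$,
one can build in expected time $2^{O(\ddim)}N\log N$
\begin{enumerate}
\item[(a)] a graph on $Z$ with $2^{O(\ddim)}N$ edges, weighted by $\dist$, in
which any $z,z'\in Z$ are joined by a path of length at most $2\dist(z,z')$;
\item[(b)] a data structure that, given a query point $p$, returns in time
$2^{O(\ddim)}\log N$ a point $\bar p\in Z$ with
$\dist(p,\bar p)\le2\dist(p,Z)$.
\end{enumerate}
\end{lemma}

A query involves only the space $Z\cup\{p\}$, whose doubling dimension is
$O(\ddim)$, so $p$ may be any point of $X\cup Y$. Let $G$ be the graph in (a)
together with an edge $p\bar p$ of length $\dist(p,\bar p)$ for every
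$p\notin Z$. For such a $p$ and any $z\in Z$, we have
$\dist(p,\bar p)\le2\dist(p,z)$ and hence $\dist(\bar p,z)\le3\dist(p,z)$. The
shortest path distance of $G$ therefore satisfies $\dist_G\ge\dist$ and
\begin{equation}\label{eq:graph}
  \dist_G(p,z)\le8\,\dist(p,z)\qquad\text{for all }p\in X\cup Y,\ z\in Z.
\end{equation}

\begin{lemma}[Nets]\label{lem:nets}
Given $G$ and $j$, one can compute in time $\beta^{O(\ddim)}\tilde O(N)$ a
$\beta^j$-net $U_j$ of $Z$ and, for all $p\in X\cup Y$, the lists
$U_j(p):=\{u\in U_j:\dist(p,u)\le\beta^{j+2}\}$. Each list has size
$\beta^{O(\ddim)}$.
\end{lemma}

\begin{proof}
Start with empty lists and scan $Z$. Add the current point $u$ to $U_j$ unless
its list already contains a point within distance $\beta^j$. When $u$ is
added, run Dijkstra's algorithm in $G$ from $u$ up to distance $8\beta^{j+2}$,
and append $u$ to the list of every visited $p$ with
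$\dist(p,u)\le\beta^{j+2}$. By \eqref{eq:graph}, no such $p$ is missed. A
vertex is visited only from net points within distance $8\beta^{j+2}$ of it.
By the packing bound, each vertex and edge is thus handled $\beta^{O(\ddim)}$
times.
\end{proof}

\subsection{Hierarchical Decomposition}

We partition $Y$ by the random procedure of C\u{a}linescu, Karloff, and Rabani
\cite{CKR04}, using balls centered in $Z$. For $0\le j\le L+3$, independently
choose a uniform radius $R_j\in[2\beta^j,3\beta^j]$ and a uniformly random
order of $U_j$. For $y\in Y$, let $c_j(y)$ be the first point of $U_j$ within
distance $R_j$ of $y$. If there is none, let $c_j(y)=y$. In both cases
$\dist(y,c_j(y))\le3\beta^j$, and $c_j(y)$ can be found from the list
$U_j(y)$.

For $0\le i\le L+1$, let $\decom_i$ be the partition of $Y$ that puts $y$ and
$y'$ together if and only if
\[
  c_j(y)=c_j(y')\qquad\text{for all $j$ with } i+3\le j\le L+3.
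\]
Its parts are the \emph{clusters of level $i$}. The partition $\decom_i$
refines $\decom_{i+1}$, and $\decom_{L+1}=\{Y\}$.

\begin{definition}[Badly cut]
For $y,y'\in Y$, put $\delta(y,y'):=\dist(y,y')+\dist(y,Z)$. The pair $(y,y')$
is \emph{badly cut} if $c_j(y)\ne c_j(y')$ for some $j$ with
$\beta^{j-1}>\eps\,\delta(y,y')$.
\end{definition}

A pair $(y,y)$ is never badly cut. For other pairs we use the usual harmonic
sum argument \cite{CKR04,FRT04,Tal04}.

\begin{lemma}\label{lem:cut}
Each pair $(y,y')$ is badly cut with probability $O(\eps)$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(y,y')$. We claim that
$\Pr[c_j(y)\ne c_j(y')]\le O(\ddim)\,\delta/\beta^j$. Summing this geometric
series over all $j$ with $\beta^j>\eps\beta\delta$ gives
$O(\ddim/(\eps\beta))=O(\eps)$, as required.

To prove the claim, we may assume $\delta\le\beta^j$. Then some point of $U_j$
is within distance $2\beta^j\le R_j$ of $y$. Let $u_1,\dots,u_q$ be the points
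of $U_j$ within distance $3\beta^j$ of $\{y,y'\}$, sorted by increasing
distance from this set. The packing bound gives $q\le2^{O(\ddim)}$. Consider
the first net point in the random order whose ball of radius $R_j$ meets
$\{y,y'\}$. If $c_j(y)\ne c_j(y')$, this ball contains only one of $y$ and
$y'$. For that to happen at $u_b$, the radius $R_j$ must lie between
$\dist(u_b,y)$ and $\dist(u_b,y')$. Moreover, $u_b$ must precede
$u_1,\dots,u_{b-1}$, since their balls meet $\{y,y'\}$ as well. These two
events are independent, with probabilities at most $\delta/\beta^j$ and $1/b$.
The claim follows from $\sum_{b\le q}1/b=O(\ddim)$.
\end{proof}

\section{A Surrogate Cost Using Radii}\label{sec:surrogate}

Fix an assignment $s$ of positive cost. Before the nets and the decomposition
are built, scale all distances and opening costs by a common factor so that
$\cost(s)=M$. For $x\in X$, let $C_i(x)$ be the cluster of level $i$ that
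contains $s(x)$.

We first round the distances from net points to centers. For $0\le i\le L$,
$u\in U_i$, and $y\in Y$, round $\dist(u,c_i(y))+3\beta^i$ up to a multiple of
$\beta^i$. The result lies in the interval
\begin{equation}\label{eq:round}
  \big[\,\dist(u,y),\ \dist(u,y)+7\beta^i\,\big].
\end{equation}
Let $a_i(u,y)$ be this number if it is at most $\beta^{i+2}$, and $\infty$
otherwise. Thus $a_i(u,y)$ depends on $y$ only through $c_i(y)$, and it is
finite only if $u\in U_i(y)$. For $A\subseteq Y$, put
$a_i(u,A):=\min_{y\in A}a_i(u,y)$, which is $\infty$ if $A$ is empty.

\begin{definition}[Surrogate cost]\label{def:surrogate}
For $0\le i\le L$, let $I_i$ be the set of integers in
$[\beta^{i+1},\beta^{i+2})$. A set $F\subseteq Y$ \emph{covers} a client $x$
at radius $r\in I_i$ if
\[
  \dist(x,u)+a_i\big(u,F\cap C_i(x)\big)\le r\qquad\text{for some }u\in U_i.
\]
No client is covered at the radii $0,\dots,\beta-1$. Let $\hdist(x,F)$ be the
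number of radii in $\{0,\dots,M-1\}$ at which $F$ does not cover $x$, and put
\[
  \hcost(F):=\sum_{x\in X}\hdist(x,F)
  +\sum_{y\in F}\min\{\lceil\ocost(y)\rceil,M\}.
\]
\end{definition}

The next two lemmas compare the surrogate with the true cost, one in each
direction.

\begin{lemma}\label{lem:lower}
Given $F\subseteq Y$ with $|F|\le k$ and the value $\hcost(F)$, one can find
in time $\beta^{O(\ddim)}\tilde O(N)$ an assignment $s'$ with
$\cost(s')\le\hcost(F)$.
\end{lemma}

\begin{proof}
If $\hcost(F)\ge M$, take $s'=s$. Otherwise every client is covered at some
radius, and the second sum in $\hcost(F)$ is at least $\ocost(F)$. For each
$i$ and $u\in U_i$, record the point closest to $u$ among all $y\in F$ with
$u\in U_i(y)$, if there is one. Let $s'(x)$ be the point closest to $x$ among
those recorded for the members of $U_0(x),\dots,U_L(x)$.

Let $r\in I_i$ be the smallest radius at which $x$ is covered, so that
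$r\le\hdist(x,F)$. By \eqref{eq:round}, there are $u\in U_i$ and $y\in F$ with
$\dist(x,u)+\dist(u,y)\le r<\beta^{i+2}$. Then $u\in U_i(x)\cap U_i(y)$, and
so $\dist(x,s'(x))\le r$. Summing over $x$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $x\in X$ and $y\in F\subseteq Y$. If $(s(x),y)$ is not badly cut, then
\[
  \hdist(x,F)\le\beta+\dist(x,y)+2\eps\big(\dist(x,y)+\dist(x,s(x))\big).
\]
\end{lemma}

\begin{proof}
Write the right-hand side as $\beta+\rho$. At most $\beta+\rho$ nonnegative
integers are smaller than $\max\{\beta,\rho\}$. It therefore suffices to show
that $x$ is covered at every radius $r\in I_i$ with $r\ge\rho$.

One of $x$ and $s(x)$ lies in $Z$, so $\dist(s(x),Z)\le\dist(x,s(x))$. For
every $j\ge i+3$, this gives
\[
  \eps\,\delta(s(x),y)\le\eps\big(\dist(x,y)+2\dist(x,s(x))\big)
  \le r<\beta^{j-1}.
\]
Since the pair is not badly cut, we conclude that $y\in C_i(x)$.

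One of $x$ and $y$ lies in $Z$ as well. Choose $u\in U_i$ within distance
$\beta^i$ of that point. Then
\[
  \dist(x,u)+\dist(u,y)+7\beta^i\le\dist(x,y)+9\beta^i
  \le\frac{r}{1+2\eps}+\eps r\le r,
\]
where we used $9\beta^i\le9r/\beta\le\eps r$. By \eqref{eq:round} and
$r<\beta^{i+2}$, the value $a_i(u,y)$ is finite and
$\dist(x,u)+a_i(u,y)\le r$.
\end{proof}

\section{Clustering with Low-dimensional Centers or Clients}\label{sec:main}

We now prove Theorem~\ref{thm:main}, keeping the setting of
Section~\ref{sec:surrogate}. We show that some set of at most $k$ centers has
small surrogate cost, and then how to find such a set.

\subsection{Structural Lemma}

\begin{lemma}[Good solution]\label{lem:structure}
There is a set $F\subseteq Y$, depending on the random decomposition, such
that $|F|\le k$ always holds and $\E[\hcost(F)]\le\opt+O(\eps)\,\cost(s)$.
\end{lemma}

\begin{proof}
Let $F^*$ be an optimal set of centers, and let $S=s(X)$. For $p\in S$, let
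$\phi(p)$ be a point of $F^*$ closest to $p$. For $f\in\phi(S)$, let
$\lambda(f)$ be a point of $\phi^{-1}(f)$ closest to $f$. The pairs
$(\lambda(f),f)$ form a matching between disjoint copies of $S$ and $F^*$.
Extend it arbitrarily to a matching of size $\min\{|S|,|F^*|\}$. None of these
choices depends on the decomposition.

Let $B$ be the set of those $p\in S$ for which $(p,\phi(p))$ or
$(p,\lambda(\phi(p)))$ is badly cut, and define
\[
  F:=\big(F^*\setminus\{\text{partners of points of }B\}\big)\cup B.
\]
Only unmatched points of $S$ can increase the size, so
$|F|\le\max\{|F^*|,|S|\}\le k$. By Lemma~\ref{lem:cut}, each $p\in S$ lies in
$B$ with probability $O(\eps)$. Hence each $f\in F^*$ is missing from $F$ with
probability $O(\eps)$.

We claim that, for every outcome and every $p\in S$, there is a $y\in F$ such
that $(p,y)$ is not badly cut and $\dist(p,y)\le2\dist(p,F^*)$. If $p\in B$,
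take $y=p$. If $p\notin B$ and $\phi(p)\in F$, take $y=\phi(p)$. In the
remaining case $\phi(p)$ was removed, so its partner $y=\lambda(\phi(p))$ lies
in $B\subseteq F$. The choice of $\lambda$ gives
$\dist(y,\phi(p))\le\dist(p,\phi(p))$, and $(p,y)$ is not badly cut because
$p\notin B$. This proves the claim.

Fix a client $x$ and put $\alpha_x=\dist(x,s(x))+\dist(x,F^*)$, so that
$\dist(s(x),F^*)\le\alpha_x$. The claim for $p=s(x)$ yields a point $y$ with
$\dist(x,y)\le3\alpha_x$. By Lemma~\ref{lem:upper}, we always have
\[
  \hdist(x,F)\le\beta+4\alpha_x.
\]
Now let $f$ be a point of $F^*$ closest to $x$. With probability $1-O(\eps)$,
the point $f$ lies in $F$ and $(s(x),f)$ is not badly cut. In that event,
Lemma~\ref{lem:upper} gives $\hdist(x,F)\le\beta+\dist(x,F^*)+2\eps\alpha_x$.
Together, the two bounds show
\[
  \E[\hdist(x,F)]\le\beta+\dist(x,F^*)+O(\eps)\,\alpha_x.
\]
The second sum in $\hcost(F)$ is at most $m+\ocost(F^*)+\ocost(B)$, and
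$\E[\ocost(B)]\le O(\eps)\,\ocost(S)$. The lemma follows by adding these
bounds, since $\sum_x\alpha_x\le2M$, $\ocost(S)\le M$, and
$n\beta+m\le M/\beta\le\eps M$.
\end{proof}

\subsection{The Algorithm}

The algorithm builds $G$ and computes an assignment of cost at most
$8N^2\opt$ by a threshold argument (Lemma~\ref{lem:initial} in the appendix).
It then performs $T=\lceil\log_2(8N^2/\eps)\rceil$ rounds, each of which
replaces the current assignment $s$ by an assignment $s'$. An assignment of
cost zero is left unchanged. Otherwise a round proceeds as follows.

\paragraph{Preprocessing stage.}
Scale the instance so that $\cost(s)=M$, compute the nets and lists, and draw
a fresh decomposition. View the clusters of levels $0,\dots,L+1$ as the nodes
of a tree, and attach each $y\in Y$ as a leaf below its cluster of level $0$.
Leaves also have level $0$. If a node has more than two children, connect it
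to them by a balanced binary tree of \emph{auxiliary} nodes, which receive its
level. The resulting tree has $O(m\log N)$ nodes and height $H=O(\log^2N)$.
Let $Y_v$ be the set of leaves in the subtree of $v$.

\paragraph{Dynamic program.}
We distribute the surrogate cost over the tree. For $A\subseteq Y_v$, define
$h_v(A)$ as follows.
\begin{itemize}
\item At a leaf, $h_v(A)=\sum_{y\in A}\min\{\lceil\ocost(y)\rceil,M\}$.
\item At a cluster of level $i\le L$, $h_v(A)$ is the number of pairs $(x,r)$
with $s(x)\in Y_v$ and $r\in I_i$ such that $A$ does not cover $x$ at radius
$r$.
\item At the root, $h_v(A)=n\beta$. At an auxiliary node, $h_v(A)=0$.
\end{itemize}
Let $g_v(A)$ be the sum of $h_w(A\cap Y_w)$ over all nodes $w$ in the subtree
of $v$. By Definition~\ref{def:surrogate}, we have
$g_{\mathrm{root}}=\hcost$, and all values $g_v(A)$ are integers in $[0,NM]$.

If $v$ has level $i$, the \emph{configuration} of $A$ at $v$ is the vector
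\[
  \sigma_v(A):=\big(a_j(u,A)\big)_{i\le j\le L,\ u\in U_j}.
\]
For an inner node $v$, the definitions give two properties.
\begin{enumerate}
\item[(P1)] $\sigma_v(A)$ is the coordinatewise minimum of
$\sigma_w(A\cap Y_w)$ over the children $w$ of $v$, restricted to the
coordinates with $j\ge i$.
\item[(P2)] $h_v(A)$ depends only on $\sigma_v(A)$.
\end{enumerate}
Going from the leaves to the root, we compute for each node $v$ a table of
subsets of $Y_v$.

\paragraph{Base case.}
The table of a leaf $y$ consists of $\emptyset$ and $\{y\}$.

\paragraph{Updating the table.}
The \emph{candidates} at an inner node $v$ are all unions of one set from the
table of each child. We trim them in the manner of approximation schemes for
knapsack \cite{IK75}. Let $\theta=\eps/H$. Two candidates are equivalent if
they have the same configuration at $v$, and their values of $g_v$ are both
zero or lie in the same interval $[(1+\theta)^b,(1+\theta)^{b+1})$ with $b$ an
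integer. From each equivalence class we keep one set of smallest cardinality.

\paragraph{Output.}
Among the sets of size at most $k$ in the table of the root, choose a set
$\widehat F$ of least surrogate cost. Apply Lemma~\ref{lem:lower} to
$\widehat F$ to obtain $s'$.

\subsubsection{Proof of Correctness}

\begin{lemma}\label{lem:dp}
Let $v$ be a node of height $\ell$, and let $A\subseteq Y_v$. The table of $v$
contains a set $A'$ with $\sigma_v(A')=\sigma_v(A)$, $|A'|\le|A|$, and
$g_v(A')\le(1+\theta)^\ell g_v(A)$.
\end{lemma}

\begin{proof}
At a leaf, take $A'=A$. At an inner node, apply induction to $A\cap Y_w$ for
each child $w$, and let $A''$ be the union of the resulting sets. Then $A''$
is a candidate and $|A''|\le|A|$. By (P1), we have
$\sigma_v(A'')=\sigma_v(A)$, so (P2) gives $h_v(A'')=h_v(A)$. Hence
$g_v(A'')\le(1+\theta)^{\ell-1}g_v(A)$. The set kept from the class of $A''$
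has all three properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (correctness)]
Apply Lemma~\ref{lem:dp} at the root to the set $F$ of
Lemma~\ref{lem:structure}. This shows that $\widehat F$ exists and that
$\cost(s')\le\hcost(\widehat F)\le e^{\eps}\,\hcost(F)$. Since
$\opt\le\cost(s)$, there is an absolute constant $c$ with
\[
  \E[\cost(s')\mid s]\le\opt+c\,\eps\,\cost(s).
\]
This inequality is invariant under scaling, so it holds in the original units
in every round. For $c\eps\le1/2$, the expected cost after $T$ rounds is
therefore at most
\[
  \frac{\opt}{1-c\eps}+2^{-T}\cdot8N^2\,\opt\le(1+O(\eps))\,\opt.
\]
The final cost minus $\opt$ is nonnegative. By Markov's inequality, it is
$O(\eps)\,\opt$ with probability at least $9/10$. Dividing $\eps$ by a
constant gives the ratio $1+\eps$.
\end{proof}

\subsubsection{Time Complexity}

\begin{lemma}\label{lem:count}
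At each node $v$, the subsets of $Y_v$ have at most $2^{\beta^{O(\ddim)}}$
distinct configurations.
\end{lemma}

\begin{proof}
Let $i$ be the level of $v$. If $i=L+1$, the configuration is the empty
vector. Otherwise $Y_v$ lies in a cluster of level $i$, so $c_j$ is constant
on $Y_v$ for every $j\ge i+3$. The coordinates with $j\ge i+3$ are thus the
same for all nonempty $A\subseteq Y_v$.

For $i\le j\le i+2$, the coordinate $a_j(u,A)$ can be finite only if $u$ is
within distance $\beta^{j+2}+3\beta^{i+3}\le4\beta^{j+3}$ of the common value
of $c_{i+3}$ on $Y_v$. By the packing bound, there are $\beta^{O(\ddim)}$ such
coordinates. Each takes at most $\beta^2+1$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (time complexity)]
By Lemma~\ref{lem:count}, every table has size at most
\[
  K=2^{\beta^{O(\ddim)}}\cdot O\big(\theta^{-1}\log(NM)\big)
   \le2^{\beta^{O(\ddim)}}\log^3N,
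\]
so every node has at most $K^2$ candidates. We represent a set by pointers to
the sets it was formed from. With it we store its size, its value of $g_v$,
and the finite coordinates of its configuration. There are
$\beta^{O(\ddim)}\log N$ of these, by Lemma~\ref{lem:nets} and the preceding
proof. At a leaf $y$ they are computed from the lists $U_j(y)$, and at an
inner node from (P1). Equivalent candidates are grouped by sorting.

To evaluate $h_v(A)$ at a cluster of level $i\le L$, compute
$\min_{u\in U_i(x)}\big(\dist(x,u)+a_i(u,A)\big)$ for each client $x$ with
$s(x)\in Y_v$, and count the radii of $I_i$ below this number. Each client is
examined in only $L+1$ clusters. Together with Lemmas~\ref{lem:nets}
and~\ref{lem:lower}, one round thus takes time
$K^2\beta^{O(\ddim)}\tilde O(N)$. The initial assignment and all $T$ rounds
take time $2^{\beta^{O(\ddim)}}\tilde O(N)$, and $\beta^{O(\ddim)}=2^t$ with
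$t\in O(\ddim\log(\ddim/\eps))$.

Only the construction of $G$ has a bound that holds merely in expectation. We
abort it after ten times this bound, which adds at most $1/10$ to the failure
probability.
\end{proof}

\appendix
\section{An Initial Approximation}

The starting assignment comes from a threshold graph, as is customary for
bottleneck problems \cite{HS86}.

\begin{lemma}\label{lem:initial}
Given $G$, an assignment of cost at most $8N^2\opt$ can be computed in time
$2^{O(\ddim)}\tilde O(N)$.
\end{lemma}

\begin{proof}
For $\tau\ge0$, delete all edges longer than $\tau$ from $G$ and consider the
components that contain a client. Call $\tau$ \emph{feasible} if there are at
most $k$ such components and each contains a point $y\in Y$ with
$\ocost(y)\le\tau$. Increasing $\tau$ preserves feasibility. The least
feasible value $\tau^*$ is zero, an edge length, or an opening cost, so binary
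search over these numbers finds it within the stated time.

The value $8\,\opt$ is feasible. Indeed, a client or its optimal center lies
in $Z$, so by \eqref{eq:graph} the two are joined by a path of length at most
$8\,\opt$. There are at most $k$ optimal centers, each with opening cost at
most $\opt$. Hence $\tau^*\le8\,\opt$.

For the threshold $\tau^*$, choose a cheapest center in each component that
contains a client, and assign the clients of the component to it. Each client
is within distance $(N-1)\tau^*$ of its center, and at most $n$ centers are
opened. The cost is thus at most $nN\tau^*\le8N^2\opt$.
\end{proof}

\end{document}
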